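# Minimal Itakura-Saito distance and covariance interpolation: which priors admit a solution?

Claude

*Autonomous unpublished manuscript*

**Abstract**— We consider the spectral density that matches given covariances and is nearest to a prior in the Itakura-Saito distance. It is known to exist for rational positive priors, and for coercive priors with Lipschitz inverse. Among all integrable matrix-valued priors that are positive definite almost everywhere, we determine those for which it exists for all positive data. The criterion is the absence of a local singularity, called a cusp. Necessity is proved for complex data, and also for real data when the prior is scalar and even. The sharp smoothness condition that follows is Osgood's.

A second threshold appears when the eigenvalues of the Toeplitz matrix stay between fixed positive bounds. If the inverse prior is Hölder continuous with exponent 1/2, a bounded solution exists for all such data with sufficiently many lags. For every smaller exponent this fails for suitable bounds, already when the prior is fractional noise.

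## I. Introduction

Spectral estimation from finitely many covariances needs a rule for choosing among the spectra that reproduce them. One rule takes the spectrum nearest to a prior $\Psi$ in the Itakura-Saito distance. For scalar, rational and positive $\Psi$, Enqvist and Karlsson [1, Theorem 4.1] proved that the dual problem has a unique, interior solution $Q$, and that the optimal spectrum is $\Psi/(1+Q\Psi)$.

Ferrante, Masiero and Pavon [2] extended the method to several channels and to filter banks. Their argument, presented for bounded coercive priors, uses the divergence of an integral on the boundary of the dual domain. This divergence holds for rational priors, but we shall see that it fails for some continuous ones. The closest earlier result is due to Georgiou and Lindquist [3, Theorem 3], who proved the multichannel theorem for coercive $\Psi$ with Lipschitz inverse. Singular solutions for random fields, with rational priors, are treated in [4].

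General duality theory [5], [6] shows that entropy minima need not be attained. It gives abstract conditions for attainment, such as essential smoothness of the dual function. These depend on the moments used and involve every boundary multiplier.

In this paper we prove three results on the range of the theorem in [1].

1. Its conclusion holds for all positive data if and only if $\Psi$ has no cusp (Theorem 4.1). This condition is local and involves only the prior, which may be any integrable, almost everywhere positive definite matrix function. Necessity uses complex data, or real data for scalar even priors.
2. A concave modulus of continuity $\omega$ guarantees the conclusion if and only if $\int_0 dt/\omega(t)=\infty$ (Corollary 4.1). No Hölder exponent below 1 suffices.
3. For long covariance sequences with fixed upper and lower Toeplitz bounds, the critical Hölder exponent of $\Psi^{-1}$ drops to $1/2$, and the endpoint is included (Theorems 5.1 and 6.1).

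Notation is fixed in Section II and cusps are defined in Section III. The characterization is proved in Section IV. Well-conditioned data are treated in Section V and the counterexample is built in Section VI. Sections VII and VIII contain conclusions and open questions.

## II. Background

Functions are defined on the unit circle $z=e^{i\theta}$, and $\int$ without a differential refers to $d\theta/2\pi$. Inequalities and boundedness of measurable functions are understood almost everywhere. For Hermitian $m\times m$ functions put $\langle X,Y\rangle=\int\operatorname{tr}(XY)$.

A *spectral density* is an integrable function $\Phi\ge0$. A *prior* is a spectral density $\Psi$ that is positive definite almost everywhere. Throughout,
$$W=\Psi^{-1}.$$

*Moment data* consist of a continuous positive definite function $R$ and a finite-dimensional real space $\mathcal Q$ of Hermitian $C^2$ functions. We require $\mathcal Q$ to contain an everywhere positive definite function. The spectral densities consistent with the data form the set
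$$\mathfrak F=\{\Phi:\ \langle\Phi,Q\rangle=\langle R,Q\rangle\text{ for all }Q\in\mathcal Q\}.$$
The filter banks $G$ of [2], [3] correspond to $\mathcal Q=\{G^*\Lambda G:\Lambda=\Lambda^*\}$.

Covariance interpolation corresponds to the space $\mathcal Q_n$ of Hermitian trigonometric polynomials of degree at most $n$. The data then reduce to $\mathbf r=(r_0,\dots,r_n)$, where $r_k=\int z^{-k}R$. A sequence is *positive* if $T(\mathbf r)=[r_{j-k}]_{j,k=0}^n>0$, where $r_{-k}=r_k^*$. Every positive sequence arises from some $R$ as above, for instance its maximum entropy spectrum. Covariances may be complex unless we say otherwise.

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

## III. The distance and the peaks of the prior

### A. Itakura-Saito distance

The distance is
$$D(\Phi,\Psi)=\int\left[\operatorname{tr}(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-m\right].$$
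The integrand is nonnegative and vanishes only where $\Phi=\Psi$. Thus $D\in[0,\infty]$ is defined for any measurable positive definite second argument, and no Szegő condition is needed.

### B. Cusps

A scalar function $u\ge0$ has a *cusp* at $\theta_0$ if $u_0=\operatorname{ess\,liminf}_{\theta\to\theta_0}u(\theta)$ is finite and, for some real $p$ and some $C,\varepsilon>0$, the remainder
$$d(t)=u(\theta_0+t)-u_0-pt$$
satisfies
$$d(t)\ge-Ct^2\quad(|t|<\varepsilon),\qquad \int_{-\varepsilon}^{\varepsilon}\frac{dt}{|d(t)|+t^2}<\infty.\tag{1}$$
For example, $|\theta|^\alpha$ with $\alpha>0$ has a cusp at $0$ exactly when $\alpha<1$.

A prior is *cusp-free* if none of the scalar functions
$$u=\frac1{v^*(W+H)^{-1}v}\tag{2}$$
has a cusp, where $H>0$ is a constant matrix and $v\in\mathbb C^m$ is a unit vector. For $m=1$ we have $u=W+H$, so the condition says that $1/\Psi$ has no cusp.

## IV. Itakura-Saito approximation with a general prior

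The primal and dual problems are
$$\min\ D(\Phi,\Psi)\quad\text{subject to }\Phi\in\mathfrak F,\tag{3}$$
$$\min\ J(Q)=\langle R,Q\rangle-\int\log\det(I+Q\Psi)\quad\text{subject to }Q\in\mathcal Q,\ W+Q\ge0.\tag{4}$$

**Theorem 4.1:** Let $\Psi$ be a prior. For all moment data, (4) has a unique solution $\hat Q$, and the infimum in (3) is $-J(\hat Q)$. The function
$$\hat\Phi=(W+\hat Q)^{-1}$$
is a spectral density and is the only possible solution of (3). Moreover, the following are equivalent.

- (a) $\Psi$ is cusp-free.
- (b) For all moment data, $\hat\Phi$ is bounded and solves (3).
- (c) For some $n\ge1$, problem (3) has a solution for every positive sequence $(r_0,\dots,r_n)$.

If $m=1$ and $\Psi$ is even, they are also equivalent to:

- (d) For some $n\ge2$, problem (3) has a solution for every real positive sequence $(r_0,\dots,r_n)$.

*Remark 4.1:* Boundedness of $\hat\Phi$ means that $\hat Q$ is interior, so (b) is the conclusion of [1]. In the real scalar setting of [1], three covariances thus decide whether a prior works for every order and every filter bank. The new part of the theorem is the equivalence. Steps 1 and 2 below follow standard duality arguments, cf. [5], [6]. The device of Step 3 is also familiar from entropy problems, cf. [5], [7].

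*Proof:*

*Step 1: duality.* For feasible $Q$ we have $\log\det(I+Q\Psi)\le\operatorname{tr}(Q\Psi)$, so $J>-\infty$. Also $J(0)=0$, and $J$ is strictly convex where it is finite. If $\Phi\in\mathfrak F$ and $J(Q)<\infty$, then
$$D(\Phi,\Psi)+J(Q)=D\big(\Phi,(W+Q)^{-1}\big)\ge0.\tag{5}$$

Let $\ell_\Phi$ be the restriction of $\langle\Phi,\cdot\rangle$ to $\mathcal Q$. The function $V(\ell)=\inf\{D(\Phi,\Psi):\ell_\Phi=\ell\}$ is convex and nonnegative. Put $S_k=\{\|\Psi\|\le k,\ \|W\|\le k\}$.

For small $Q\in\mathcal Q$, the density equal to $R+Q$ on $S_k$ and to $\Psi$ elsewhere is at finite distance from $\Psi$. It tends to $R+Q$ in $L_1$ as $k\to\infty$. The functionals $\ell_{R+Q}$ fill a neighbourhood of $\ell_R$. Hence $\ell_R$ is interior to the closure of the convex set $\{V<\infty\}$, and therefore to that set itself. So $V$ has a subgradient $-Q_0$ at $\ell_R$ [11, Theorems 6.3 and 23.4]. This means that
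$$D(\Phi,\Psi)+\langle\Phi,Q_0\rangle\ge V(\ell_R)+\langle R,Q_0\rangle\tag{6}$$
for every spectral density $\Phi$.

Let $Y(\theta)$ be the spectral projection of $W+Q_0$ for $(-\infty,0]$. Take $\Phi=I+tY$ on $S_k$ and $\Phi=\Psi$ elsewhere. The left side of (6) is then at most $C_k-\log(1+t)\int_{S_k}\operatorname{tr}Y$. Letting $t\to\infty$ shows that $Y=0$, that is, $W+Q_0>0$.

Next take $\Phi=(W+Q_0)^{-1}$ on $S_k\cap\{W+Q_0\ge I/k\}$ and $\Phi=\Psi$ elsewhere. As $k\to\infty$, the left side of (6) tends to $\int\log\det(I+Q_0\Psi)$. Thus $V(\ell_R)\le-J(Q_0)$.

By (5), equality holds and $\hat Q=Q_0$ is the unique dual solution. Again by (5), a density $\Phi\in\mathfrak F$ solves (3) exactly when $\Phi=\hat\Phi$.

*Step 2: the optimality condition.* Put $\hat P=W+\hat Q$. If $Q\in\mathcal Q$, $\hat P+Q\ge0$ and $0<s\le1/2$, optimality gives
$$\frac1s\int\log\det(I+sQ\hat\Phi)\le\langle R,Q\rangle.$$
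For $Q$ positive definite everywhere, Fatou's lemma shows that $\hat\Phi$ is integrable. In general the eigenvalues $\lambda$ of $Q\hat\Phi$ are at least $-1$, so $|\log(1+s\lambda)|\le2s|\lambda|$. Dominated convergence gives
$$\langle\hat\Phi,Q\rangle\le\langle R,Q\rangle\qquad\text{whenever }Q\in\mathcal Q,\ \hat P+Q\ge0.\tag{7}$$
If $\hat\Phi$ is bounded, (7) applies to $\pm Q$ for all small $Q$. Then $\hat\Phi\in\mathfrak F$, and $\hat\Phi$ solves (3).

*Step 3: data without a solution.* Let $P>0$ be measurable. Call $(\theta_0,v)$, $|v|=1$, a *contact point* of $P$ if, after removal of any null set of frequencies, there remain points $(\theta_j,x_j)\to(\theta_0,v)$ with $x_j^*P(\theta_j)x_j\to0$. In that case $P^{-1}$ is unbounded in every neighbourhood of $\theta_0$. Conversely, by compactness, $P$ has a contact point whenever $P^{-1}$ is unbounded.

Suppose that $P=W+Q>0$ with $Q\in\mathcal Q_n$, that $P^{-1}$ is integrable, and that $(\theta_0,v)$ is a contact point. For $\rho>0$, the covariances $r_0,\dots,r_n$ of
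$$d\mu=P^{-1}\frac{d\theta}{2\pi}+\rho\,vv^*\delta_{\theta_0}\tag{8}$$
form a positive sequence. We claim that (3) has no solution for this sequence.

First, $J(Q)$ is finite because
$$-\log\det(I+Q\Psi)=\log\det(I-QP^{-1})\le-\operatorname{tr}(QP^{-1}).$$
If $Q_1\in\mathcal Q_n$ and $P+Q_1\ge0$, the contact point forces $v^*Q_1(\theta_0)v\ge0$. Therefore
$$J(Q+Q_1)-J(Q)=\int\left[\operatorname{tr}(Q_1P^{-1})-\log\det(I+Q_1P^{-1})\right]+\rho\,v^*Q_1(\theta_0)v\ge0.$$
Hence $\hat\Phi=P^{-1}$, which does not match $r_0$. This proves the claim. The same argument allows atoms at several contact points.

*Step 4: a rank-one identity.* Let $u$ be as in (2), let $X=(W+H)^{-1}$, and let $q$ be a bounded real function. The matrix $P=W+H+qvv^*$ is positive definite exactly where $u+q>0$. There, the Sherman–Morrison formula gives
$$P^{-1}=X-\Big(q-\frac{q^2}{u+q}\Big)Xvv^*X,\qquad v^*P^{-1}v=\frac1{u+q}.$$
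Since $0<X\le H^{-1}$, the function $P^{-1}$ is integrable on an arc if and only if $1/(u+q)$ is. The same holds for boundedness.

*Step 5: (a) implies (b).* Suppose that $\hat\Phi$ is unbounded, and let $(\theta_0,v)$ be a contact point of $\hat P$. Put $p=v^*\hat Q'(\theta_0)v$ and write a vector as $x=cv+w$ with $w\perp v$. For small $|t|$,
$$\begin{aligned}x^*\big(\hat Q(\theta_0+t)-\hat Q(\theta_0)\big)x&\le(pt+C_1t^2)|c|^2+2C_1|t||c||w|+C_1|t||w|^2\\&\le(pt+Ct^2)|c|^2+|w|^2.\end{aligned}$$
Choose $M\ge1$ with $H=\hat Q(\theta_0)+MI>0$. Set $q=-M+pt+Ct^2$ and $P=W+H+qvv^*$. For small $|t|$,
$$P-\hat P=\hat Q(\theta_0)-\hat Q(\theta_0+t)+M(I-vv^*)+(pt+Ct^2)vv^*\ge0.$$
Thus $P>0$ and $P^{-1}\le\hat\Phi$ is integrable near $\theta_0$. The difference $P-\hat P$ is continuous and annihilates $v$ at $t=0$, so $(\theta_0,v)$ is also a contact point of $P$.

By Step 4, $u+q$ is positive near $\theta_0$, has integrable reciprocal there, and has essential lower limit zero at $\theta_0$. Hence $u_0=M$, and $d=u-M+pt=(u+q)-Ct^2$ satisfies (1). So $u$ has a cusp, with slope $-p$. Under (a), $\hat\Phi$ is therefore bounded, and Step 2 gives (b).

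*Step 6: the converse.* Clearly (b) implies (c) and (d). Suppose that a function (2) has a cusp at $\theta_0$. With $t=\theta-\theta_0$ put
$$q=-u_0-p\sin t+M(1-\cos t).$$
By (1), $|d|\le d+2Ct^2$. For large $M$ we therefore have $u+q\ge|d|+t^2$ near $\theta_0$, and $u+q\ge1$ elsewhere. So $1/(u+q)$ is positive and integrable. It is unbounded because $q(\theta_0)=-u_0$. Steps 4 and 3, applied to $Q=H+qvv^*\in\mathcal Q_1$, show that (c) fails.

Now let $m=1$ and let $\Psi$ be even, so that we may take $\theta_0\in[0,\pi]$. If $0<\theta_0<\pi$, the same estimates hold on $[0,\pi]$ for
$$q=-u_0+p\,\frac{\cos\theta-\cos\theta_0}{\sin\theta_0}+M(\cos\theta-\cos\theta_0)^2.$$
If $\theta_0\in\{0,\pi\}$, evenness gives $u-u_0=(d(t)+d(-t))/2$. Then $q=-u_0+M(1-\cos t)$ gives $u+q\ge(|d|+t^2)/2$ near $\theta_0$, and $u+q\ge1$ elsewhere.

In both cases $q$ is even and has degree at most 2. Equal atoms at $\pm\theta_0$ in (8) produce real data, so (d) fails. ∎

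A *modulus* is a nonzero, continuous, nondecreasing, concave function $\omega$ on $[0,\pi]$ with $\omega(0)=0$. Concavity gives $t\lesssim\omega(t)$.

**Corollary 4.1:** Let $\omega$ be a modulus with $\int_0^\pi dt/\omega(t)=\infty$. A prior satisfies (b) under either of the following conditions.

- (i) The circle splits into finitely many arcs, inside each of which $\|\Psi(\theta+t)-\Psi(\theta)\|\le\omega(t)$.
- (ii) $W$ is continuous and $W(\theta+t)+W(\theta-t)-2W(\theta)\le2\omega(t)I$ for all $\theta$ and $0\le t\le\pi$.

If instead the integral converges, there is a continuous positive even scalar prior that satisfies (i) and (ii) but violates (d).

*Proof:* Assume (i). The matrix
$$(W+H)^{-1}=H^{-1}-H^{-1}(H^{-1}+\Psi)^{-1}H^{-1}$$
is a Lipschitz function of $\Psi\ge0$, so $1/u$ has modulus $C\omega$ inside each arc. If $u_0$ is finite, it is a one-sided limit of $u$. On that side $|d(t)|+t^2\lesssim\omega(|t|)$ for every slope $p$, which excludes (1).

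Assume (ii). Let $\lambda_0=v^*\hat P(\theta_0)v$, $|v|=1$, be the least eigenvalue of $\hat P$ over the circle, and let $K=\|\hat Q''\|_\infty$. Then
$$v^*\big(\hat P(\theta_0+t)+\hat P(\theta_0-t)\big)v\le2\lambda_0+2\omega(t)+Kt^2.$$
Using $v^*\hat\Phi v\ge1/(v^*\hat Pv)$ and $1/x+1/y\ge4/(x+y)$, we obtain
$$\frac2\pi\int_0^\tau\frac{dt}{2\lambda_0+2\omega(t)+Kt^2}\le\int_{|\theta-\theta_0|\le\tau}v^*\hat\Phi v,\qquad0<\tau\le\pi.\tag{9}$$
This inequality is valid for any modulus. Its right side is finite, so divergence of $\int_0dt/\omega$ forces $\lambda_0>0$.

If the integral converges, take $W=1+\omega(|\theta|)$ for $|\theta|\le\pi$. Both $W$ and $1/W$ have modulus $\omega$, and $W$ has a cusp at $0$. ∎

The choice $\omega(t)=Ct$ gives the existence theorems of [1] and [3]. The choice $\omega(t)=Ct\log(10/t)$ covers every prior whose covariances are $O(k^{-2})$, whether coercive or not. Condition (i) also allows jumps.

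## V. Well-conditioned covariances

We now restrict the data by
$$aI\le T(\mathbf r)\le bI,\tag{10}$$
with $0<a\le b$ fixed. This holds for every $n$ if the covariances come from a spectrum lying between $aI$ and $bI$. For such data some cusps become harmless.

**Theorem 5.1:** There is $\alpha_0<1/2$, depending only on $m$ and $b/a$, with the following property. Let $\Psi$ be a prior whose inverse is Hölder continuous with exponent $\alpha_0$. Then there is $n_0$ such that, for all $n\ge n_0$ and all $(r_0,\dots,r_n)$ satisfying (10), $\hat\Phi$ is the unique solution of (3) and
$$n^{-1}I\le\hat\Phi\le nI.$$
In particular, the exponent $1/2$ suffices for all $m$, $a$ and $b$.

Put $N=n+1$. Let $\Pi$ be the orthogonal projection onto the $\mathbb C^m$-valued polynomials in $z$ of degree at most $n$. We identify $T=T(\mathbf r)$ with the operator $f\mapsto\Pi(Rf)$ on this space. For the Fejér kernel $F_N=|1+z+\dots+z^n|^2/N$, condition (10) gives
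$$\int F_N(\theta-\theta_0)\,v^*Rv\le b\qquad\text{for all }\theta_0\text{ and }|v|=1.\tag{11}$$

The next lemma adapts Nazarov's perturbation argument for orthogonal polynomials with bounded weights, see [8], [9]. Here only the Toeplitz matrix is assumed to be bounded.

**Lemma 5.1:** There is $\nu>2$, depending only on $m$ and $b/a$, such that (10) implies $\|T^{-1}c\|_\infty\le10N^{1/\nu}|c|/a$ for every constant vector $c$.

*Proof:* The kernel $2F_{2N}-F_N$ reproduces polynomials $f$ of degree at most $n$, and $F_{2N}\le2F_N$. By Jensen's inequality, $|f|^s\le5^sF_N*|f|^s$ for $s\ge1$. Using $F_N\le N$ and (11), we get
$$\|f\|_\infty\le5N^{1/s}\|f\|_s,\qquad\int|f|^s\operatorname{tr}R\le5^smb\,\|f\|_s^s.\tag{12}$$
Hölder's inequality then gives $|\int g^*Rf|\le25mb\,\|g\|_{4/3}\|f\|_4$ for such polynomials $f,g$.

By M. Riesz's theorem, $\Pi$ is bounded on $L_4$ and $L_{4/3}$ uniformly in $n$. So the norm of $S=\Pi-b^{-1}T\Pi$ on $L_4$ is bounded in terms of $m$. Its norm on $L_2$ is at most $1-a/b$. The Riesz–Thorin theorem yields $\nu>2$ such that its norm on $L_\nu$ is at most $1-a/(2b)$.

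Hence $T^{-1}c=b^{-1}\sum_{k\ge0}S^kc$ has $L_\nu$ norm at most $2|c|/a$, and (12) finishes the proof. ∎

*Proof of Theorem 5.1:* Let $\sigma=\min\{1-2/\nu,\,1/4\}$ and fix $\alpha_0$ with
$$\frac{2-\sigma}{4-\sigma}<\alpha_0<\frac12.\tag{13}$$
Constants below depend only on $m,a,b$ and $W$.

*Step 1: a polynomial substitute for $\hat P$.* Since $\alpha_0>1/4$, the Fejér means satisfy $\|W-F_N*W\|_\infty\le\varepsilon$ with $\varepsilon=CN^{-1/4}>0$. The function $\tilde P=\hat Q+F_N*W+2\varepsilon I$ lies in $\mathcal Q_n$, and
$$\hat P+\varepsilon I\le\tilde P\le\hat P+3\varepsilon I.$$
Apply (7) with $Q=3\varepsilon I-\tilde P$. Since $\langle\hat\Phi,\hat P\rangle=m$,
$$\langle R,\tilde P\rangle\le\langle\hat\Phi,\tilde P-3\varepsilon I\rangle+3\varepsilon\operatorname{tr}r_0\le m+3mb\varepsilon.\tag{14}$$

Define $\Delta f=\Pi((R-\tilde P^{-1})f)$ on the range of $\Pi$. Using $\tilde P^{-1}\le\hat\Phi$ and (7) with $Q=ff^*$, we find $0\le\Delta\le T\le bI$.

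*Step 2: an upper bound for $\hat P$.* By the matrix Fejér–Riesz theorem, $\tilde P=AA^*$ for a polynomial $A$ of degree at most $n$ that is invertible in the closed disc. The function $\tilde P^{-1}A=A^{-*}$ contains no positive powers of $z$. So the columns $f_j$ of $A$ satisfy
$$Tf_j=c_j+\Delta f_j,$$
where $c_j$ are the columns of the constant matrix $A(0)^{-*}$. By Parseval's identity,
$$\sum_j|c_j|^2\le\int\operatorname{tr}\tilde P^{-1}\le\operatorname{tr}r_0\le mb.$$
By $\Delta^2\le b\Delta$ and (14),
$$\sum_j\|\Delta f_j\|_2^2\le b\sum_j\int f_j^*\Delta f_j=b\big(\langle R,\tilde P\rangle-m\big)\le3mb^2\varepsilon.$$

Estimate $T^{-1}c_j$ by Lemma 5.1, and $T^{-1}\Delta f_j$ by the inequality $\|f\|_\infty\le\sqrt N\|f\|_2$. This gives
$$\|f_j\|_\infty^2\lesssim N^{2/\nu}+N\varepsilon\lesssim N^{1-\sigma}.$$
Hence $\|\hat P\|_\infty+\|\hat Q\|_\infty\lesssim N^{1-\sigma}$, and $\hat P\le nI$ for large $n$. Bernstein's inequality gives $K=\|\hat Q''\|_\infty\lesssim N^{3-\sigma}$.

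*Step 3: a lower bound for $\hat P$.* Take $\lambda_0,\theta_0,v$ as in (9), with $\omega(t)=Ct^{\alpha_0}$ and $\tau=N^{-2+\sigma/2}$. We have $F_N(t)\ge4N/\pi^2$ for $|t|\le\pi/N$. So (11) and (7), with $Q=F_N(\theta-\theta_0)vv^*$, bound the right side of (9) by $\pi^2b/(4N)$. It follows that
$$2\lambda_0+2C\tau^{\alpha_0}+K\tau^2\ge\frac{8N\tau}{\pi^3b}=\frac8{\pi^3b}N^{-1+\sigma/2}.$$
Here $K\tau^2\lesssim N^{-1}$, and $\tau^{\alpha_0}=o(N^{-1+\sigma/2})$ by (13). Thus $\lambda_0\ge1/n$ for large $n$. In particular $\hat\Phi$ is bounded, and so it solves (3). ∎

## VI. Sharpness of the exponent

**Theorem 6.1:** Let $0<\alpha<1/2$ and $w_0\ge0$, and consider the scalar prior
$$\Psi=\frac1{w_0+|1-z|^\alpha}.$$
There are $0<a\le b$, depending only on $\alpha$, such that for every sufficiently large $n$ some real sequence $(r_0,\dots,r_n)$ satisfies (10) while (3) has no solution.

The proof starts from well-conditioned data whose maximum entropy spectrum has a very narrow peak, and replaces that peak by a cusp and an atom. We use two known results. Let $N=n+1$, and let $f$ range over the scalar polynomials of degree at most $n$.

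- *The Kadets theorem for polynomials* [10]. Fix $\delta<1/4$. If, for each $N$, the points $\zeta_j$ arise by moving each $N$th root of unity through an angle of at most $2\pi\delta/N$, then $N^{-1}\sum_j|f(\zeta_j)|^2\asymp\|f\|_2^2$ uniformly in $N$.
- *Szegő polynomials* [12, Chapters 1 and 2]. Let $\varphi_0,\dots,\varphi_n$ be the orthonormal polynomials of a real positive sequence. Put $\varphi=\varphi_n$ and $\varphi^\#(z)=z^n\varphi(1/z)$. Then $\varphi$ has all its zeros in the open disc, $1/|\varphi|^2$ matches $r_0,\dots,r_n$, and $\varphi^\#$ is orthogonal to $z,\dots,z^n$. Also,
$$k(z):=\sum_{j=0}^n\varphi_j(1)\varphi_j(z)=\varphi(1)\frac{\varphi^\#(z)-z\varphi(z)}{1-z}.\tag{15}$$

*Proof:* Put $\gamma=\alpha/(1-\alpha)<1$ and $\delta=\gamma/4$. Constants depend only on $\alpha$. We write even functions in the variable $y=|1-z|^2\in[0,4]$. Real polynomials in $y$ of degree at most $n$ belong to $\mathcal Q_n$.

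*Step 1: a high peak.* Take the $N$ nodes
$$e^{\pm i\theta_j},\qquad\theta_j=\frac{2\pi}N\Big(j-\frac12-\delta\Big),\qquad1\le j\le\lfloor N/2\rfloor,$$
together with $-1$ if $N$ is odd. Let $\mu_0$ give each node the mass $1/N$. Let $\varphi$ be its orthonormal polynomial of degree $n$, with leading coefficient $\kappa>0$, and put $P_0=|\varphi|^2$. After a rotation the Kadets theorem applies, so
$$\int\frac{|f|^2}{P_0}=\int|f|^2d\mu_0\asymp\|f\|_2^2.\tag{16}$$
The number $\kappa^{-2}$ is the least squared $\mu_0$-norm of a monic polynomial of degree $n$. The sum $\sum_j|\varphi_j(z)|^2$ is the squared norm of evaluation at $z$. Thus (16) gives
$$\kappa\asymp1,\qquad k(1)\asymp N,\qquad\|k\|_\infty\lesssim N.$$

Let $B$ be the monic polynomial whose zeros are the nodes. Then $B(0)=1$, so $z\varphi+\varphi^\#-\kappa B$ lies in the span of $z,\dots,z^n$. It is also $\mu_0$-orthogonal to that span. Therefore
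$$z\varphi+\varphi^\#=\kappa B.\tag{17}$$

To estimate $B(1)$, let $\delta$ vary in $[0,1/4]$. At $\delta=0$ we have $B=z^N+1$. Since $\cot x=1/x+O(1)$ on $(0,\pi/2]$,
$$\frac{\partial}{\partial\delta}\log B(1)=-\frac{2\pi}N\sum_j\cot\frac{\theta_j}2=-2\log N+O(1),$$
uniformly in $\delta$. Hence $B(1)\asymp N^{-2\delta}$, and (17) gives
$$h:=\varphi(1)^2\asymp N^{-\gamma}.$$

*Step 2: the shape of the peak.* By (15), (17) and the parallelogram law,
$$P_0=U(y)+Ly\,g(y),\qquad U=\frac{\kappa^2|B|^2}4,\quad g=\frac{|k|^2}{k(1)^2},\quad L=\frac{k(1)^2}{4h}\asymp N^{2+\gamma}.\tag{18}$$
The real polynomial $k$ has degree $n$. Its zeros lie on the circle, because $z\varphi/\varphi^\#$ is a Blaschke product. Consequently
$$g(y)=\prod_{j=1}^n(1-y/y_j),\qquad U(y)=h\prod_{j=1}^N(1-y/y_j'),\qquad y_j,y_j'\in(0,4].$$
The explicit nodes give $\sum1/y_j'\lesssim N^2$. Since $0\le g\lesssim1$ on $[0,4]$, Markov's inequality gives $\sum1/y_j=-g'(0)\lesssim N^2$.

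Define $\eta>0$ by $\eta^2=2h/L$. Then $\eta\asymp N^{-1-\gamma}$, and the choice of $\gamma$ gives
$$\eta^\alpha\asymp h,\qquad\eta^{1-\alpha}\asymp\eta/h\asymp1/N,\qquad N\eta\to0.\tag{19}$$
Let $\Gamma$ be the arc $\{y\le\eta^2\}$. For large $N$, the product formulas show that on $\Gamma$
$$\tfrac12\le g(y)\le1,\qquad g(-y)\le2,\qquad U(y)\ge h(1-CN^2y)\ge h/2.\tag{20}$$

*Step 3: inserting the cusp.* We interpolate a fractional power through its Stieltjes integral, a classical device in the approximation of $|x|^\alpha$. With $\beta=\alpha/2$ and $c_\beta=\sin(\pi\beta)/\pi$,
$$y^\beta=c_\beta\int_0^\infty\frac{y}{y+s}\,s^{\beta-1}ds.$$
Define
$$E(y)=c_\beta\int_0^\infty\frac{y}{y+s}\,\frac{g(y)}{g(-s)}\,s^{\beta-1}ds.$$
Since $g(-s)\ge1$, we have $0\le E\le y^\beta g(y)$ on $[0,4]$. Integrating over $0<s<y$ only and using (20) gives $E\gtrsim y^\beta$ on $\Gamma$.

For each $s$, the function $y(g(-s)-g(y))/(y+s)$ is a polynomial in $y$ of degree at most $n$. Lagrange interpolation at $n+1$ points shows that the convergent integral for $y^\beta-E$ is such a polynomial too. Since $W=w_0+y^\beta$, the function
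$$P=P_0-hg+E$$
equals $W+Q$ for an even $Q\in\mathcal Q_n$. It is continuous and vanishes at $\theta=0$.

Outside $\Gamma$, (18) and (19) give
$$hg\le\tfrac12Lyg\le\tfrac12P_0,\qquad E\le\eta^{\alpha-2}yg\le\frac{\eta^\alpha}{2h}P_0\lesssim P_0.$$
Thus $P\asymp P_0$ outside $\Gamma$.

On $\Gamma$, (20) gives $P_0-hg\ge(L/2-ChN^2)y\ge0$ for large $N$. Hence $P\ge E\gtrsim|\theta|^\alpha$ there, and
$$\int_\Gamma\frac1P\lesssim\eta^{1-\alpha}\lesssim\frac1N,\qquad\int_\Gamma\frac1{P_0}\lesssim\frac\eta h\lesssim\frac1N.\tag{21}$$

*Step 4: the data.* Let $\mathbf r$ be the covariances of the even measure
$$d\mu=\frac1P\frac{d\theta}{2\pi}+\frac1N\delta_0.$$
This measure has the form (8), so (3) has no solution. It remains to verify (10), that is, $\int|f|^2d\mu\asymp\|f\|_2^2$.

The upper bound follows from $P\asymp P_0$ outside $\Gamma$, together with (16), (21) and $\|f\|_\infty^2\le N\|f\|_2^2$.

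For the lower bound, use $\|f'\|_\infty\le N^{3/2}\|f\|_2$. On $\Gamma$ this gives $|f|^2\lesssim|f(1)|^2+\eta^2N^3\|f\|_2^2$. By (16) and (21),
$$\|f\|_2^2\lesssim\int\frac{|f|^2}{P_0}\lesssim\int_{\Gamma^c}\frac{|f|^2}P+\frac{|f(1)|^2}N+(N\eta)^2\|f\|_2^2.$$
Since $N\eta\to0$, the last term can be absorbed on the left. ∎

Fractional noise shows both thresholds.

**Corollary 6.1:** Let $\Psi=|1-z|^{-\alpha}$ with $\alpha<1$, and consider real covariance data.

- If $\alpha\le0$, problem (3) has a bounded solution for every positive sequence.
- If $0<\alpha<1/2$, there are bounds $a,b$ such that, for every large $n$, some sequence satisfying (10) admits no solution.
- If $1/2\le\alpha<1$, then for every $n\ge2$ some positive sequence admits no solution. However, for any fixed $a,b$, every sufficiently long sequence satisfying (10) admits a bounded solution.

*Proof:* The function $|1-z|^\alpha$ has a cusp exactly when $0<\alpha<1$. Apply Theorems 4.1, 5.1 and 6.1. ∎

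## VII. Conclusions

For integrable priors that are positive definite almost everywhere, a cusp is the only obstruction to Itakura-Saito covariance interpolation. Every cusp obstructs some complex data, and some real data if the prior is scalar and even. Existence for all positive data places the smoothness threshold at Osgood's condition. Existence for all long sequences with fixed Toeplitz bounds places it at Hölder exponent $1/2$ for the inverse prior.

## VIII. Future works

We have not determined the best exponent in Theorem 5.1 for a given ratio $b/a$. The sequences in Theorem 6.1 depend on $n$, and we do not know whether infinitely many failures can occur along the covariances of one bounded coercive spectrum. For real multichannel data the cusp condition is sufficient, but we have not proved that it is necessary.

## References

[1] P. Enqvist and J. Karlsson, "Minimal Itakura-Saito distance and covariance interpolation," in *Proc. 47th IEEE Conf. Decision and Control*, 2008.

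[2] A. Ferrante, C. Masiero, and M. Pavon, "Time and spectral domain relative entropy: A new approach to multivariate spectral estimation," *IEEE Trans. Automat. Control*, vol. 57, 2012. arXiv:1103.5602.

[3] T. T. Georgiou and A. Lindquist, "Likelihood analysis of power spectra and generalized moment problems," *IEEE Trans. Automat. Control*, vol. 62, 2017. arXiv:1605.03652.

[4] B. Zhu, A. Ferrante, J. Karlsson, and M. Zorzi, "M²-spectral estimation: A flexible approach ensuring rational solutions," *SIAM J. Control Optim.*, vol. 59, 2021. arXiv:2004.14778.

[5] J. M. Borwein and A. S. Lewis, "Partially-finite programming in $L_1$ and the existence of maximum entropy estimates," *SIAM J. Optim.*, vol. 3, 1993.

[6] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika*, vol. 48, 2012. arXiv:1202.0666.

[7] C. D. Hauck, C. D. Levermore, and A. L. Tits, "Convex duality and entropy-based moment closures: Characterizing degenerate densities," *SIAM J. Control Optim.*, vol. 47, 2008.

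[8] S. Denisov and K. Rush, "Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in\mathrm{BMO}$," *Constr. Approx.*, vol. 46, 2017.

[9] S. Denisov, "The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$," *Sb. Math.*, vol. 209, 2018.

[10] J. Marzo and K. Seip, "The Kadets 1/4 theorem for polynomials," *Math. Scand.*, vol. 104, 2009. arXiv:0712.3478.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*, American Mathematical Society, 2005.
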